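\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Sharp Rates of Stochastic Gradient Descent for CV@R Statistical Learning:\\ A Two-Thirds Barrier and Its Removal by Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard way to minimize Conditional Value-at-Risk (CV@R) from a datastream is to run stochastic gradient descent jointly on the model and on an auxiliary threshold. We determine how fast this recursion is, with no assumption on the density of the loss or on the trajectory. For strongly convex losses, at level $\alpha$ and after $n$ examples, the worst-case excess CV@R under the best stable constant stepsizes is of exact order $(\alpha n)^{-2/3}$. Stepsizes decaying no faster than $1/k$ cannot improve the exponent. Halving the threshold stepsize at regular intervals removes this barrier: the same recursion then converges linearly, from every initialization, to a noise floor proportional to the model stepsize. The resulting rate is $\log(\alpha n)\log\log(\alpha n)/(\alpha n)$, while every method using the same stochastic gradients must incur $\log(\alpha n)/(\alpha n)$. Both upper bounds extend to nonsmooth, nonconvex losses under a set-restricted Polyak-\L ojasiewicz inequality.
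\end{abstract}

\noindent\textbf{Keywords.} Risk-Aware Learning, Conditional Value-at-Risk, Stochastic Gradient Descent, Polyak-\L ojasiewicz Inequality, Stepsize Schedules, Lower Bounds.

\section{Introduction}

CV@R evaluates a predictor on the worst $\alpha$-fraction of its losses, which makes it a natural criterion for safe, fair and distributionally robust learning (Shapiro et al., 2014; Williamson and Menon, 2019). By the formula of Rockafellar and Uryasev (2000), one extra scalar variable turns CV@R minimization into expected loss minimization. Stochastic Gradient Descent (SGD) on this lifted problem is known as CV@R-SGD.

For strongly convex losses, risk-neutral SGD has error $O(1/n)$ (Rakhlin et al., 2012). The lifted problem is not strongly convex, however, and the distribution-free guarantees that we know for CV@R-SGD and its prox-linear variant are of order $n^{-1/2}$ at best (Soma and Yoshida, 2020; Levy et al., 2020; Meng and Gower, 2023). Levy et al.\ also construct a multilevel gradient estimator for a large-batch surrogate of CV@R, which can be combined with strongly convex SGD to approach the rate $1/n$. That method sorts batches of loss values, and its analysis does not apply to CV@R-SGD.

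Kalogerias (2020) argued that CV@R-SGD is in fact as fast as risk-neutral SGD. That paper introduces the \emph{set-restricted Polyak-\L ojasiewicz (P\L) inequality} and proves noisy linear convergence with constant stepsizes; see also Pun et al.\ (2023). The theorem assumes that the lifted objective is smooth. It also assumes that, at \emph{every} iterate, the loss exceeds the threshold with probability greater than $\alpha$. It therefore stops applying once the threshold crosses the quantile that it is meant to track.

We analyze the recursion without either assumption, and find that the comparison with risk-neutral SGD depends on the stepsize of the threshold. Consider $1$-Lipschitz, $1$-strongly convex losses with values in $[0,D]$, where $D\ge10$, $\alpha\le1/2$ and $\alpha n\ge D$. With $\Lambda=\log(e+\alpha nD)$, the worst-case excess CV@R is as follows.
\begin{center}
\begin{tabular}{lll}
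CV@R-SGD, best stable constant stepsizes & $\Theta\big((D/(\alpha n))^{2/3}\big)$ & Theorems \ref{thm:const}, \ref{thm:barrier}\\[2pt]
CV@R-SGD, annealed threshold stepsize & $O\big(\Lambda\log\Lambda/(\alpha n)\big)$ & Theorem \ref{thm:main}\\[2pt]
Any method using the same gradients & $\Omega\big(\Lambda/(\alpha n)\big)$ & Theorem \ref{thm:oracle}
\end{tabular}
\end{center}
The upper bounds require only weak convexity and the set-restricted P\L{} inequality on events of probability near $\alpha$. In particular, they cover unregularized least squares.

The main new ingredient is a flattened version of the lifted objective, which controls the excess CV@R, is of P\L{} type in the model, and grows linearly in the threshold outside an interval. The way we apply the P\L{} inequality comes from Lemma 1 of Kalogerias (2020). We also borrow the Moreau envelope potential of Davis and Drusvyatskiy (2019) and the exponential drift method of Hajek (1982). Geometric stepsizes are classical for objectives with linear growth (Goffin, 1977; Davis et al., 2019). Our logarithmic lower bound is a noisy search argument in the spirit of Karp and Kleinberg (2007) and Foster et al.\ (2019).

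Throughout, $c$ and $C$ are positive absolute constants. We have not optimized any constant.

\section{CV@R Statistical Learning}

Let $z$ be an example with unknown law $\PP$, let $\Theta\subset\mathbb{R}^m$ be compact and convex, and let $\ell(\theta,z)$ be a measurable loss, integrable in $z$. We often write $\ell(\theta)$ for this random variable. For $\alpha\in(0,1)$, set
\[
g(\theta,t)=t+\frac1\alpha(\ell(\theta)-t)_+,\qquad G_\alpha(\theta,t)=\E\,g(\theta,t).
\]
The learning problem is
\begin{equation}
\boxed{F^*=\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)=\mathrm{CV@R}^\alpha[\ell(\theta)]=\min_{t\in\mathbb{R}}G_\alpha(\theta,t).}
\end{equation}
We measure error by $F(\theta)-F^*$. The lifted gap $G_\alpha(\theta,t)-F^*$ also charges for the threshold, which plays no role in prediction.

A \emph{weight} is a measurable function $w$ of $z$ with values in $[0,1]$. It is a \emph{tail weight at} $(\theta,t)$ if $\one\{\ell(\theta)>t\}\le w\le\one\{\ell(\theta)\ge t\}$ almost surely. Let $Q_\theta$ be the nonincreasing quantile function of $\ell(\theta)$, and let
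\[
S_a(\theta)=\int_0^aQ_\theta(u)\,du=\max_{w:\,\E w=a}\E[w\ell(\theta)],\qquad a\in[0,1].
\]
The standard dual representations are $F=S_\alpha/\alpha$ and
\begin{equation}\label{eq:dual}
G_\alpha(\theta,t)=\max_w\Big\{t+\frac{\E[w(\ell(\theta)-t)]}\alpha\Big\}=\max_{a\in[0,1]}\Big\{\Big(1-\frac a\alpha\Big)t+\frac{S_a(\theta)}\alpha\Big\}.
\end{equation}
The weights attaining $S_\alpha(\theta)$ or $G_\alpha(\theta,t)$ are tail weights.

We will twice use the following consequence of the minimax theorem of Sion (1958). Let $\Psi(x,w)$ be convex and continuous in $x$ on a convex set, and affine and weak$^*$ continuous in $w$ on a weak$^*$ compact convex set of weights. If $x$ minimizes $\max_w\Psi(\cdot,w)$, then $(x,w)$ is a saddle point of $\Psi$ for some $w$.

\section{CV@R Stochastic Gradient Descent}

\begin{assumption}\label{as:1}
Each $\ell(\cdot,z)$ is $B$-Lipschitz on $\Theta$. There are $L\ge0$ and a measurable (sub)gradient $\nabla\ell$, with $\|\nabla\ell\|\le B$, such that
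\[
\ell(\theta',z)\ge\ell(\theta,z)+\langle\nabla\ell(\theta,z),\theta'-\theta\rangle-\tfrac L2\|\theta'-\theta\|^2,\qquad\forall\theta,\theta'\in\Theta.
\]
\end{assumption}

The last inequality holds for $L$-smooth losses, and with $L=0$ for convex ones. The loss distribution may have atoms and gaps.

Given independent examples $z^1,z^2,\ldots$ with law $\PP$ and a starting point $(\theta^1,t^1)$, CV@R-SGD computes $I^k=\one\{\ell(\theta^k,z^k)>t^k\}$ and
\begin{equation}\label{eq:sgd}
t^{k+1}=t^k-\gamma_k\Big(1-\frac{I^k}\alpha\Big),\qquad
\theta^{k+1}=\Pi_\Theta\Big(\theta^k-\beta_k\frac{I^k}\alpha\nabla\ell(\theta^k,z^k)\Big).
\end{equation}
Apart from the Euclidean projection $\Pi_\Theta$, this is the recursion of Kalogerias (2020). We say that $z^k$ is \emph{accepted} if $I^k=1$.

\section{Polyak-\L ojasiewicz Conditions}

For $f:\Theta\to\mathbb{R}$, define the slope
\[
|\nabla f|(\theta)=\limsup_{\Theta\ni\theta'\to\theta}\frac{(f(\theta)-f(\theta'))_+}{\|\theta-\theta'\|}.
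\]
It equals $\|\nabla f(\theta)\|$ at interior points of differentiability. For a nonzero weight $w$, let $f_w(\cdot)=\E[w\ell(\cdot)]/\E w$.

\begin{assumption}[Set-Restricted P\L]\label{as:2}
There is $\mu>0$ such that, for every $(\theta,t)$ and every tail weight $w$ at $(\theta,t)$ with $\alpha/2\le\E w\le3\alpha/2$,
\[
\tfrac12|\nabla f_w|(\theta)^2\ge\mu\big(f_w(\theta)-\min\nolimits_\Theta f_w\big).
\]
\end{assumption}

If the loss has no atoms, then $w=\one\{\ell(\theta)>t\}$. We then have the constrained form of the inequality of Kalogerias (2020), imposed only on events of probability near $\alpha$.

\begin{prop}[Strong Convexity and Least Squares]
Assumption \ref{as:2} holds if every $\ell(\cdot,z)$ is $\mu$-strongly convex. It also holds for $\ell(\theta,(x,y))=(y-\langle\theta,x\rangle)^2$ with bounded data, provided that $\PP(\langle v,x\rangle^2<\mu)\le\alpha/4$ for every unit vector $v$.
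\end{prop}
\begin{proof}
A $\mu$-strongly convex $f$ satisfies $f(\theta')\ge f(\theta)-|\nabla f|(\theta)\|\theta'-\theta\|+\frac\mu2\|\theta'-\theta\|^2$, which gives the P\L{} inequality. In the first case $f_w$ is $\mu$-strongly convex. The same is true in the second, since $2\E[w\langle v,x\rangle^2]\ge2\mu(\E w-\alpha/4)\ge\mu\E w$.
\end{proof}

Assumptions \ref{as:1} and \ref{as:2} are in force from now on. Put
\[
\kappa=\max\{1,2L/(\alpha\mu)\},
\]
so that $\kappa=1$ for convex losses. \emph{In all lemmas and proofs we take $B=\mu=1$.} This amounts to measuring $\theta$ in units of $B/\mu$ and losses in units of $B^2/\mu$. It replaces $(\beta,\gamma,L)$ by $(\mu\beta,\mu\gamma/B^2,L/\mu)$ and leaves $\kappa$ unchanged.

If $w$ attains $S_\alpha(\theta)$, then $f_w(\theta)=F(\theta)$ and $f_w\le F$ on $\Theta$. In these units, therefore,
\begin{equation}\label{eq:trivial}
F(\theta)-F^*\le\tfrac12|\nabla f_w|(\theta)^2\le\tfrac12.
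\end{equation}

\section{Linear Convergence of Annealed CV@R-SGD}

Across a gap in the loss distribution, $G_\alpha$ is affine in $t$, and its slope can be arbitrarily small. We begin by subtracting such nearly flat stretches. Let
\[
S^*(a)=\min_\Theta S_a,\qquad V(t)=\max_{a\in[0,1]}\Big\{\Big(1-\frac a\alpha\Big)t+\frac{S^*(a)}\alpha\Big\}.
\]
The function $S^*$ is continuous and concave. Hence $V$ is convex, and $\partial V(t)$ consists of the numbers $1-a/\alpha$ with $a$ a maximizer. By \eqref{eq:dual}, $G_\alpha(\theta,t)\ge V(t)\ge F^*$, so $V$ attains its minimum $F^*$.

For $\delta\in(0,1/6]$, the set $\T=\{t:\partial V(t)\cap[-\delta,\delta]\ne\emptyset\}$ is a nonempty closed interval. Let $\pi$ be the projection onto $\T$, and define the \emph{flattened objective}
\[
W(\theta,t)=G_\alpha(\theta,t)-V(\pi t).
\]
The function $V\circ\pi$ is $\delta$-Lipschitz, and it is locally constant outside $\T$. Since $V$ grows at rate at least $\delta$ away from $\T$,
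\begin{equation}\label{eq:sharp}
\delta|t-\pi t|\le W(\theta,t)\le G_\alpha(\theta,t)-F^*.
\end{equation}
Our first result shows that ignoring slopes of size $\delta$ costs only $O(\delta^2)$ in CV@R, however long $\T$ is.

\begin{lem}[$W$ Controls CV@R]\label{lem:transfer}
For all $(\theta,t)$, we have $F(\theta)-F^*\le4W(\theta,t)+2\delta^2$.
\end{lem}
\begin{proof}
Choose $a$ attaining $V(\pi t)$ with $|1-a/\alpha|\le\delta$. By \eqref{eq:dual} and \eqref{eq:sharp},
\[
\frac{S_a(\theta)-S^*(a)}\alpha\le W(\theta,t)+\delta|t-\pi t|\le2W(\theta,t).
\]
Each quantile $Q_\theta(u)$ is $1$-Lipschitz in $\theta$, so $F-S_a/\alpha$ is $\delta$-Lipschitz. Let $\vartheta$ minimize $F+2\delta\|\cdot-\theta\|$ over $\Theta$. Then
\[
F(\theta)-F(\vartheta)\le2W(\theta,t)+\delta\|\theta-\vartheta\|\le2W(\theta,t)+\tfrac12(F(\theta)-F(\vartheta)),
\]
and so $F(\theta)-F(\vartheta)\le4W(\theta,t)$.

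The point $\vartheta$ also minimizes the maximum, over weights with $\E w=\alpha$, of the convex functions $f_w+2\delta\|\cdot-\theta\|+\frac L2\|\cdot-\vartheta\|^2$. A saddle point provides a weight $w$ attaining $S_\alpha(\vartheta)$ with $|\nabla f_w|(\vartheta)\le2\delta$. By \eqref{eq:trivial}, $F(\vartheta)-F^*\le2\delta^2$.
\end{proof}

For the next two lemmas, fix $\beta,\gamma,\delta$ such that
\begin{equation}\label{eq:param}
\gamma\ge2\beta,\qquad150\rho\le\delta^2\le\tfrac1{36},\qquad\text{where }\rho=\kappa\beta/\alpha.
\end{equation}
Our potential is the shifted Moreau envelope
\begin{equation}\label{eq:phi}
\Phi(\theta,t)=\min_{\vartheta\in\Theta,\,u\in\mathbb{R}}\Big\{W(\vartheta,u)+\frac\kappa2\|\theta-\vartheta\|^2+\frac{\kappa\beta}{2\gamma}\Big(t-\frac\gamma\alpha-u\Big)^2\Big\}.
\end{equation}
The shift $\gamma/\alpha$ will cancel the second-order terms caused by accepted examples. Given $(\theta,t)$, let $(\vartheta,u)$ be a minimizer, and put
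\[
v=\kappa\|\theta-\vartheta\|,\quad d=\frac{\kappa\beta}\gamma\Big(t-\frac\gamma\alpha-u\Big),\quad\text{so that}\quad
\Phi(\theta,t)=W(\vartheta,u)+\frac{v^2}{2\kappa}+\frac{\gamma d^2}{2\kappa\beta}.
\]

\begin{lem}[$W$ Is of P\L{} Type]\label{lem:prox}
There is a tail weight $w$ at $(\vartheta,u)$ such that, with $p=\E w/\alpha$ and $s=1-p-d$:
\begin{enumerate}
\item $|s|\le\delta$, and $s=0$ if $u\notin\T$;
\item $v\le p$, and $\E[w(\ell(\theta)-\ell(\vartheta))]\ge\alpha v^2/(2\kappa)$;
\item $W(\vartheta,u)\le2v^2$ whenever $|d|\le\delta/2$, or $u\in\T$ and $|d|\le2\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\delta'=\delta\one\{u\in\T\}$. By the properties of $V\circ\pi$, the point $(\vartheta,u)$ is a local minimizer of
\[
(\theta',u')\mapsto G_\alpha(\theta',u')+\delta'|u'-u|+\frac\kappa2\|\theta-\theta'\|^2+\frac{\kappa\beta}{2\gamma}\Big(t-\frac\gamma\alpha-u'\Big)^2.
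\]
By \eqref{eq:dual} and $\kappa\ge L/\alpha$, this is a maximum over $w$ of convex functions. The minimizer is therefore global, and it extends to a saddle point whose weight $w$ is a tail weight at $(\vartheta,u)$. Optimality in $u'$ gives $|1-p-d|\le\delta'$, which is claim 1.

Optimality in $\theta'$ says that $\vartheta$ minimizes $\E[w\ell(\cdot)]/\alpha+\frac\kappa2\|\theta-\cdot\|^2$. The first summand is $p$-Lipschitz, so moving $\vartheta$ toward $\theta$ gives $v\le p$. Comparing the values at $\vartheta$ and $\theta$ completes claim 2.

In claim 3 we have $|1-p|\le3\delta\le1/2$, and the same optimality gives $|\nabla f_w|(\vartheta)\le v/p$. By Assumption \ref{as:2},
\[
p\big(f_w(\vartheta)-\min f_w\big)\le v^2/(2p)\le v^2.
\]
Now $G_\alpha(\vartheta,u)=(1-p)u+pf_w(\vartheta)$. Taking $a=\alpha p$ in the definition of $V$ gives $V(\pi u)\ge(1-p)\pi u+p\min f_w$. Consequently,
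\[
W(\vartheta,u)\le v^2+(1-p)(u-\pi u).
\]
If $u\in\T$, the last term vanishes. Otherwise $|1-p|=|d|\le\delta/2$, and by \eqref{eq:sharp} that term is at most $W(\vartheta,u)/2$.
\end{proof}

It is convenient to rescale the potential. Let
\[
Z^k=\frac\alpha{300\gamma}\Phi(\theta^k,t^k),\qquad H=\frac{\alpha\delta^2}{25\beta}.
\]
The condition $150\rho\le\delta^2$ is the same as $H\ge6\kappa$. In particular, $1+6e^H\le e^{2H}$.

\begin{lem}[Exponential Drift]\label{lem:drift}
Suppose that \eqref{eq:sgd} uses the stepsizes $(\beta,\gamma)$ from time $k$ on. Then, for $i\ge0$,
\begin{equation}\label{eq:drift}
\E e^{Z^{k+i}}\le e^{-\beta Hi/120}\,\E e^{Z^k}+6e^H.
\end{equation}
If $\hat\theta$ is drawn uniformly from a window of at least $1/\beta$ consecutive such iterates, then
\begin{equation}\label{eq:window}
\E F(\hat\theta)-F^*\le C\frac\gamma\alpha\Big(H+\max_{i\in\mathrm{window}}\E Z^i\Big).
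\end{equation}
Both statements also hold conditionally on the history at time $k$.
\end{lem}
\begin{proof}
Consider one step from a fixed point $(\theta,t)$, with indicator $I$. Write $\Phi$ and $\Phi^+$ for the potentials before and after it. We bound $\Phi^+$ by inserting the old minimizer $(\vartheta,u)$ in \eqref{eq:phi}. The projection is nonexpansive, and
\[
\frac{\beta I}{2\alpha^2}+\frac\gamma2\Big(1-\frac I\alpha\Big)^2+\frac\gamma\alpha\Big(1-\frac I\alpha\Big)\le\frac{2\gamma}\alpha.
\]
Expanding the squares therefore gives
\begin{align}
\Phi^+-\Phi&\le\kappa\beta\Big[-\frac I\alpha\langle\nabla\ell(\theta),\theta-\vartheta\rangle-\Big(1-\frac I\alpha\Big)(t-u)+\frac{2\gamma}\alpha\Big]\label{eq:stepA}\\
&\le\kappa\beta\Big[g(\vartheta,u)-g(\theta,t)+\frac{v^2}{4\kappa}+\frac{2\gamma}\alpha\Big].\label{eq:stepB}
\end{align}
The second line uses Assumption \ref{as:1}, $L/\alpha\le\kappa/2$, and $I(\ell(\vartheta)-u)\le(\ell(\vartheta)-u)_+$.

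Put $Y=(\Phi^+-\Phi)/\gamma$, $\eta=1/300$ and $\zeta=\alpha\delta^2/3000=\beta H/120$. The increment of $Z$ is $\eta\alpha Y$. We claim that
\begin{equation}\label{eq:mgf}
\log\E e^{\eta\alpha Y}\le4\zeta\quad\text{always},\qquad\log\E e^{\eta\alpha Y}\le-\zeta\quad\text{if }Z\ge H.
\end{equation}
Take $w,p,s$ from Lemma \ref{lem:prox}, and note that $\kappa\beta(t-u)/\gamma=d+\rho$.

\emph{Case $p>12$.} Since $d=1-p-s$ and $\beta v/\gamma\le p/2$, we have $d+\rho+\beta v/\gamma\le2-p/2<-4$ and $\rho-d\le p$. By \eqref{eq:stepA},
\[
Y\le\rho-d+\frac I\alpha\Big(d+\rho+\frac{\beta v}\gamma\Big)\le p-\frac{4I}\alpha.
\]
The negativity of the bracket means that $t+\|\theta-\vartheta\|<u$. Thus $\ell(\vartheta)\ge u$ implies $I=1$, and $\E I\ge\alpha p$. It follows that
\[
\log\E e^{\eta\alpha Y}\le\eta\alpha p-\alpha p(1-e^{-4\eta})\le-\eta\alpha p\le-\zeta.
\]

\emph{Case $p\le12$.} Let $r=v\sqrt{\beta/\gamma}$ and $\xi=\kappa\beta(\ell(\theta)-\ell(\vartheta))/\gamma$. By Lemma \ref{lem:prox}, $|\xi|\le\min\{r,6\}$ and $\E[w\xi]\ge\alpha r^2/2$. We have $g(\theta,t)\ge t+w(\ell(\theta)-t)/\alpha$, and the corresponding relation at $(\vartheta,u)$ is an equality. So \eqref{eq:stepB} yields
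\[
Y\le\rho-d+\frac{r^2}4+\frac w\alpha(d+\rho-\xi).
\]
Here $\eta|d+\rho-\xi|\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$, $w^2\le w$ and $1-p=d+s$, we obtain
\begin{align*}
\frac{\log\E e^{\eta\alpha Y}}{\eta\alpha}&\le-d(d+s)-\frac{r^2}4+(1+p)\rho+3\eta p(d^2+\rho^2+r^2)\\
&\le14\rho-\Xi\le\frac{\delta^2}{10}-\Xi,\qquad\text{where }\Xi=\frac78d^2+ds+\frac{r^2}8.
\end{align*}
Since $\Xi\ge r^2/8-2\delta^2/7$, the first part of \eqref{eq:mgf} follows. For the second it suffices to show that $\Xi\ge\delta^2/5$ when $Z\ge H$, that is, when $\beta\Phi/\gamma\ge12\delta^2$. There are three possibilities.
\begin{itemize}
\item If $|d|>2\delta$, then $\Xi\ge3d^2/8\ge\delta^2$.
\item If $u\notin\T$ and $|d|>\delta/2$, then $s=0$ and $\Xi\ge7\delta^2/32$.
\item Otherwise claim 3 of Lemma \ref{lem:prox} gives $12\delta^2\le\beta\Phi/\gamma\le\frac52r^2+2\delta^2$. Hence $r^2\ge4\delta^2$ and $\Xi\ge3\delta^2/14$.
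\end{itemize}
This proves \eqref{eq:mgf}. In turn, $\E e^{Z^+}\le e^{-\zeta}e^Z+(e^{4\zeta}-e^{-\zeta})e^H$. Iterating, and using $(e^{4\zeta}-e^{-\zeta})/(1-e^{-\zeta})\le6$, proves \eqref{eq:drift}.

For \eqref{eq:window}, observe that $G_\alpha(\vartheta,u)-G_\alpha(\theta,t)\le W(\vartheta,u)-W(\theta,t)+\delta|t-u|$, and that
\[
\delta|t-u|\le\frac{\gamma d^2}{2\kappa\beta}+\frac{\gamma\delta^2}{2\kappa\beta}+\frac\gamma\alpha.
\]
Taking expectations in \eqref{eq:stepB} and using \eqref{eq:param}, we get
\[
\E\Phi^+-\Phi\le\kappa\beta\big[\Phi-W(\theta,t)+\gamma\delta^2/\beta\big].
\]
Summing over the window shows that the average of $\E W$ is at most $2\max\E\Phi+\gamma\delta^2/\beta$. Lemma \ref{lem:transfer} finishes the proof, because $2\delta^2\le\gamma\delta^2/\beta=25\gamma H/\alpha$.
\end{proof}

We can now prove global linear convergence. The model stepsize stays constant, and only the threshold stepsize changes.

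\begin{thm}[Linear Convergence of Annealed CV@R-SGD]\label{thm:main}
Let $\alpha\in(0,1)$, $\beta>0$ and $\Delta\ge G_\alpha(\theta^1,t^1)-F^*$. Divide time into epochs $j=0,1,\ldots$ of $\lceil3000/(\mu\beta)\rceil$ iterations each. In epoch $j$, run \eqref{eq:sgd} with stepsizes $\beta$ and
\[
\gamma^{(j)}=\max\{2^{-j}\alpha\Delta,\;2\beta B^2\}.
\]
Let $J$ be the first $j$ with $\gamma^{(j)}=2\beta B^2$, and let $\hat\theta_j$ be a uniformly drawn iterate of epoch $j$. Then, for every $j\ge0$,
\begin{equation}
\boxed{\E F(\hat\theta_j)-F^*\le C\big(\kappa+\log(1+J)\big)\Big(2^{-j}\Delta+\frac{\beta B^2}\alpha\Big).}
\end{equation}
\end{thm}
\begin{proof}
Let $X$ be the conditional expectation of $F(\hat\theta_j)-F^*$ given the history at the start of epoch $\min\{j,J\}$. We show that
\begin{equation}\label{eq:tail}
\Pr\big(X>C\gamma^{(j)}H/\alpha\big)\le Je^{-H},\qquad\forall H\ge6\kappa.
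\end{equation}
Integrating this tail from $H=6\kappa+\log(1+J)$ gives the theorem.

Fix $H$ and set $\delta^2=25\beta H/\alpha$. The algorithm does not depend on this choice. If $\delta>1/6$, then \eqref{eq:tail} follows from \eqref{eq:trivial}. Otherwise \eqref{eq:param} holds in every epoch. We define $Z$ in each epoch with that epoch's value of $\gamma$.

Inserting $(\theta^1,t^1)$ in \eqref{eq:phi} and using \eqref{eq:sharp} gives
\begin{equation}\label{eq:init}
Z^1\le\frac{\alpha\Delta}{300\gamma}+\frac\rho{600},
\end{equation}
which is at most $1$ for $\gamma=\gamma^{(0)}$. When $\gamma$ is replaced by $\gamma'\in[\gamma/2,\gamma]$, the inequality
\[
(t-\gamma'/\alpha-u)^2\le2(t-\gamma/\alpha-u)^2+2(\gamma'/\alpha)^2
\]
shows that the new potential satisfies $\Phi'\le4\Phi+\rho\gamma'/\alpha$. Hence $Z'\le8Z+1$.

Suppose that an epoch starts with $Z\le25H$. By \eqref{eq:drift}, at its end $\E e^Z\le1+6e^H\le e^{2H}$. With conditional probability at least $1-e^{-H}$, it therefore ends with $Z\le3H$, and the next epoch again starts with $Z\le25H$.

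It follows that epoch $\min\{j,J\}$ starts with $Z\le25H$ with probability at least $1-Je^{-H}$. From then until the end of epoch $j$ the stepsizes are constant. On this event, \eqref{eq:drift} and Jensen's inequality bound the conditional mean of $Z$ by $26H$ throughout epoch $j$. Now \eqref{eq:window} gives \eqref{eq:tail}.
\end{proof}

Some remarks are in order. If $\mu\beta\le1$ and epoch $j$ starts after $T$ iterations, then $2^{-j}\le e^{-c\mu\beta T}$, which is the contraction rate of risk-neutral SGD. For convex losses, Jensen's inequality allows the random iterate to be replaced by the epoch average.

For a budget of $n$ examples, let $\Lambda=\log(e+\alpha n\mu\Delta/B^2)$, $j=\lceil2\Lambda\rceil$ and $\mu\beta=3000/\lfloor n/(j+1)\rfloor$. Then $J\le j$, and
\begin{equation}\label{eq:budget}
\E F(\hat\theta_j)-F^*\le C\,\frac{B^2}\mu\,\frac{\Lambda(\kappa+\log\Lambda)}{\alpha n}.
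\end{equation}
(If $n\le j$, every point of $\Theta$ satisfies this bound, by \eqref{eq:trivial}.)

\section{Keeping the Stepsizes Constant}

With constant stepsizes the recursion still converges globally, but the transient term is quadratic in $1/n$.

\begin{thm}[Constant-Stepsize CV@R-SGD]\label{thm:const}
Let $\alpha\le1/2$, and let the losses lie in $[0,D]$, where $D\ge B^2/\mu$. Suppose that $G_\alpha(\theta^1,t^1)-F^*\le D$, as is the case for $t^1=D$. Run \eqref{eq:sgd} with constant stepsizes $\beta$ and $\gamma=2\beta B^2$. For $n\ge2$, draw $\hat\theta$ uniformly from the last $\lfloor n/2\rfloor$ of $\theta^1,\ldots,\theta^n$. Then
\begin{equation}
\boxed{\E F(\hat\theta)-F^*\le C\Big(\frac{\kappa\gamma}\alpha+\frac{B^2}\mu\frac{D^2}{\gamma^2n^2}\Big).}
\end{equation}
The best choice of $\beta$ gives the bound $C(B^2/\mu)^{1/3}(\kappa D/(\alpha n))^{2/3}$.
\end{thm}
\begin{proof}
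Let $\delta=\max\{\sqrt{150\rho},\,1000D/(\beta n)\}$. We must bound the error by $C\delta^2$, so by \eqref{eq:trivial} we may assume that $\delta\le1/6$. Choose $\delta_0\in(1/12,1/6]$ and $q\ge0$ so that $\delta_i=2^{-i}\delta_0$ satisfies $\delta_q=\delta$. We analyze the run in stages $i=0,\ldots,q$, using in stage $i$ the objects $\T_i,W_i,Z_i,H_i$ defined by $\delta_i$.

The function $V$ has slope $1$ to the right of $D$, and slope $1-1/\alpha\le-1$ to the left of $0$. Hence $\T_i\subset\T_{i-1}\subset[0,D]$, and $W_i\le W_{i-1}+2\delta_iD$. After rescaling, this gives
\[
Z_i\le Z_{i-1}+\frac{H_iD}{12\delta_i}.
\]

We claim that stage $i$ starts with $\log\E e^{Z_i}\le2H_iD/\delta_i$. For $i=0$ this follows from \eqref{eq:init}, which gives $Z_0\le H_0D/(2\delta_0)+1$. If the claim holds for $i$, then \eqref{eq:drift} gives $\log\E e^{Z_i}\le2H_i$ after $\lceil240D/(\beta\delta_i)\rceil$ steps and at all later times. End stage $i$ after that many steps. Since $2H_i=8H_{i+1}$ and $D/\delta_{i+1}\ge6$, the claim follows for $i+1$.

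The stages take at most $500D/(\beta\delta)\le n/2$ steps in total. Thus $\E Z_q\le2H_q$ on the output window, whose length exceeds $1/\beta$. By \eqref{eq:window}, the error is at most $C\gamma H_q/\alpha\le C\delta^2$.
\end{proof}

\section{Simple Hard Examples}

Our lower bounds use scalar quadratic losses. In this section $\alpha\le1/2$, $D\ge10$ and $\Theta=[-1/2,1/2]$. Let $\mathcal{Q}_D$ be the family of problems with
\[
\ell(\theta,(x,y))=y+\tfrac12(\theta-x)^2,\qquad|x|\le\tfrac12,\quad0\le y\le D-1.
\]
These losses lie in $[0,D]$ and satisfy our assumptions with $B=\mu=\kappa=1$.

A \emph{gradient method} chooses $n$ queries $(\theta^k,t^k)$ adaptively, possibly at random. At each query it observes $(I^k,I^k\nabla\ell(\theta^k,z^k))$ for a fresh example, and at the end it outputs any $\hat\theta\in\Theta$. This includes \eqref{eq:sgd} with adaptive stepsizes, momentum or minibatches.

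Fix $\delta\in(0,1/2]$. For a location $h\in[1,D-2]$ and a sign $b=\pm1$, let $\PP_{h,b}$ have the following three atoms for each $\sigma=\pm1$, all with $x=\sigma/2$:
\begin{center}
\begin{tabular}{c|ccc}
$y$ & $D-1$ & $h+b\sigma\delta$ & $0$\\\hline
mass & $\alpha(1-\delta)/2$ & $\alpha\delta$ & $\frac12-\alpha(1+\delta)/2$
\end{tabular}
\end{center}
Let $\PP_0$ be obtained by splitting each middle atom evenly between $y=D-1$ and $y=0$. We use the same symbols for the laws of the transcripts.

For a query $(\theta,t)$, put $\tau_\sigma=t-\frac12(\theta-\sigma/2)^2$. Call the query \emph{informative for} $h$ if $\tau_\sigma\in[h-\delta,h+\delta)$ for some $\sigma$. Let $N_h$ count these queries, and let $k_0=\lfloor1/(4800\alpha\delta^2)\rfloor$.

\begin{lem}[The Quantile Must Be Found]\label{lem:test}
At any query, the laws of the answer under any two of these distributions have Kullback-Leibler divergence at most $24\alpha\delta^2$. If a gradient method satisfies $\PP_{h,+}(N_h\le k_0)\ge1/4$, then its expected error under $\PP_{h,+}$ or $\PP_{h,-}$ is at least $\delta^2/80$.
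\end{lem}
\begin{proof}
An answer is either a rejection, or an acceptance together with $\sigma$. If $\tau_\sigma\notin[0,D-1)$, the probability of acceptance with sign $\sigma$ is the same under all the distributions. Otherwise it lies between $\alpha(1-\delta)/2$ and $\alpha(1+\delta)/2$, and rejection has probability at least $1/8$. The $\chi^2$ divergence is therefore at most
\[
\frac{2(\alpha\delta)^2}{\alpha/4}+8(2\alpha\delta)^2\le24\alpha\delta^2,
\]
which proves the first claim.

Under $\PP_{h,b}$, the worst $\alpha$-fraction consists of both top atoms and the middle atom with the larger loss. Up to an additive constant, $F(\theta)=\theta^2/2+\delta|b\delta-\theta/2|$. This function is $1$-strongly convex with minimizer $b\delta/2$, so $b\hat\theta\le0$ implies an error of at least $\delta^2/8$.

The answer to a query that is not informative for $h$ has the same law for both values of $b$. Let $\widetilde\PP$ answer the first $k_0$ informative queries according to $\PP_{h,-}$, and all other queries according to $\PP_{h,+}$. It agrees with $\PP_{h,-}$ on $\{N_h\le k_0\}$. By the chain rule and Pinsker's inequality, it is within $1/20$ of $\PP_{h,+}$ in total variation. Hence
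\[
\PP_{h,+}(\hat\theta\le0)+\PP_{h,-}(\hat\theta>0)\ge\PP_{h,+}(N_h\le k_0)-\tfrac1{20}\ge\tfrac15.\qedhere
\]
\end{proof}

The next result shows that both terms in Theorem \ref{thm:const} are necessary. A small $\gamma$ cannot carry the threshold across a gap, and a large $\gamma$ cannot separate nearby losses. We call the stepsizes \emph{stable} if $\beta_k\le\alpha/2$, so that an accepted example moves $\theta$ at most halfway to its own minimizer.

\begin{thm}[The Two-Thirds Barrier]\label{thm:barrier}
Run \eqref{eq:sgd} from $\theta^1=0$ and any $t^1\in[0,D]$, with stable, deterministic, positive stepsizes. Suppose that $\beta_k$ and $\gamma_k$ are nonincreasing, and that $k\beta_k$ and $k\gamma_k$ are nondecreasing. Let $\hat\theta$ be a convex combination of $\theta^1,\ldots,\theta^n$, with possibly random coefficients independent of the data. Put $\Gamma=\sum_{k\le n}\gamma_k$. Then, for some problem in $\mathcal{Q}_D$,
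\begin{equation}
\boxed{\E F(\hat\theta)-F^*\ge c\min\Big\{1,\frac{\gamma_n}\alpha+\frac{D^2}{\Gamma^2}\Big\}\ge c\min\Big\{1,\Big(\frac{D\gamma_n}{\alpha\Gamma}\Big)^{2/3}\Big\}.}
\end{equation}
\end{thm}
\begin{proof}
The second inequality follows from $x+y\ge x^{2/3}y^{1/3}$. For the first, we give one problem for each term.

\emph{The term $D^2/\Gamma^2$.} Let $\delta=\min\{1/2,10^{-5}D/\Gamma\}$. We verify the hypothesis of Lemma \ref{lem:test}, which is trivial if $k_0\ge n$.

Under $\PP_0$, one of the events $\{t^{k_0+1}\le D/2\}$ and $\{t^{k_0+1}\ge D/2\}$ has probability at least $1/2$. Take $h=D-2$ in the first case and $h=1$ in the second. By Pinsker's inequality, the same event has probability at least $9/20$ under $\PP_{h,+}$. An informative query has $t\in[h-1/2,h+1]$. So, on this event, an informative query after time $k_0$ requires the threshold to cross $[D/2,3D/4]$ or $[D/4,D/2]$.

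While $t^k\in[D/4,3D/4]$, the acceptance probability lies in $[\alpha(1-\delta),\alpha(1+\delta)]$. The increment of $t^k$ then has conditional mean at most $\delta\gamma_k$ in absolute value, and conditional variance at most $2\gamma_k^2/\alpha$. Let $M$ be the martingale that sums the centered increments at such times $k>k_0$. By monotonicity, for $k>k_0$,
\[
\gamma_k/\alpha\le\Gamma/(\alpha(k_0+1))\le4800\delta^2\Gamma.
\]
Thus $M$ has variance at most $9600\delta^2\Gamma^2$, and each single step has size at most $2400\delta\Gamma$. Counting the entering step and the drift separately, a crossing requires $D/4\le2401\delta\Gamma+2\max|M|$, and hence $\max|M|\ge D/10$. By Doob's inequality this has probability less than $1/5$. Therefore $\PP_{h,+}(N_h\le k_0)\ge1/4$.

\emph{The term $\gamma_n/\alpha$.} Define $\varepsilon>0$ by $\omega=4\varepsilon^2=\min\{1,\gamma_n/(4\alpha)\}$. Let $(x,y)=(\varepsilon,2\varepsilon^2)$ with probability $\alpha$. Otherwise let $(x,y)=(-\varepsilon,0)$, and call the example \emph{negative}.

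By stability, the iterates remain in $[-\varepsilon,\varepsilon]$. There all losses lie in $[0,\omega]$ and negative examples have the smaller loss, so
\begin{equation}\label{eq:oneside}
F(\theta)-F^*\ge F(\theta)-F(\varepsilon)=\tfrac12(\varepsilon-\theta)^2.
\end{equation}
Acceptance requires $t^k<\omega$, and is certain when $t^k<0$. Since $\gamma_{k-1}\le2\gamma_k$ and $\alpha\le1/2$, induction gives $t^k\ge-2\gamma_k$. After an acceptance at time $j$, and up to the next one,
\[
t^k=t^j+\frac{\gamma_j}\alpha-\sum_{i=j}^{k-1}\gamma_i.
\]
Within the horizon $n$, this identity has three consequences.
\begin{enumerate}
\item Consecutive acceptances $j<j'$ are at least $1/(4\alpha)$ apart. Indeed, $t^{j'}<\gamma_j/(4\alpha)$ gives $3(j'-j)\ge j'-j+2>3/(4\alpha)$.
\item If $j\ge1/\alpha$, the next acceptance occurs within $q=\lceil3/\alpha\rceil\le4/\alpha$ steps. Indeed, $\gamma_i\ge j\gamma_j/i$ gives
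\[
\sum_{i=j}^{j+q-1}\gamma_i\ge j\gamma_j\log(1+q/j)\ge\frac{\gamma_j}\alpha\log4>\omega+\frac{\gamma_j}\alpha.
\]
\item Given the history through time $j$, the next acceptance can occur only at one of at most $1/(4\alpha)+2$ predetermined times. All examples at those times are negative with probability at least $(1-\alpha)^{1/(4\alpha)+2}\ge1/6$.
\end{enumerate}

Put $\psi_k=(\varepsilon-\theta^k)/(2\varepsilon)$ and $b_k=\beta_k/\alpha\le1/2$. Then $\psi_1=1/2$, and $\psi$ changes only at acceptances, where
\[
\psi_{k+1}=(1-b_k)\psi_k+b_k\one\{z^k\text{ is negative}\}.
\]
Let $\tau$ be the first acceptance at a time at least $1/\alpha$, or $\infty$ if there is none, and condition on the history through $\tau$. By fact 1, there are at most $5$ acceptances before $\tau$, and at most $33$ in any $2q$ consecutive steps. Thus $\psi_k\ge2^{-39}$ for $k\le\tau+2q$.

For $i>\tau$, facts 2 and 3 show that $[i,i+2q)$ contains two acceptances, the second of which is negative with probability at least $1/6$. On this block $b_i/9\le b_k\le b_i$, so
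\[
\E\psi_{i+2q}\ge(1-b_i)^{33}\,\E\psi_i+2^{-33}b_i/54.
\]
Let $c_1=2^{-33}/(33\cdot54)<2^{-39}$. Since $(1-b_i)^{33}\ge1-33b_i$, the last display preserves the bound $\E\psi\ge c_1$. Hence $\E\psi_k\ge c_1$ for all $k\le n$, and $\E(\varepsilon-\hat\theta)\ge2c_1\varepsilon$. By \eqref{eq:oneside} and Jensen's inequality, the expected error is at least $c_1^2\omega/2$.
\end{proof}

For constant stepsizes $\Gamma=n\gamma_n$, and Theorems \ref{thm:const} and \ref{thm:barrier} match term by term. With $\beta=\alpha\min\{1/2,(D/(\alpha n))^{2/3}\}$, they identify the optimal worst-case error as $\min\{1,(D/(\alpha n))^{2/3}\}$, up to absolute constants. For $\gamma_k\propto k^{-a}$ with $a\in[0,1)$ we have $\Gamma\le n\gamma_n/(1-a)$, and every schedule in Theorem \ref{thm:barrier} has $\Gamma\le n\gamma_n\log(en)$. None of them improves the exponent $2/3$, even if it is tuned to $n$, $\alpha$ and $D$.

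Finally, the factor $\Lambda$ in \eqref{eq:budget} is unavoidable.

\begin{thm}[Lower Bound for All Gradient Methods]\label{thm:oracle}
Let $\Lambda=\log(e+\alpha nD)$. For every gradient method, some problem in $\mathcal{Q}_D$ satisfies
\begin{equation}
\boxed{\E F(\hat\theta)-F^*\ge c\min\Big\{1,\frac\Lambda{\alpha n}\Big\}.}
\end{equation}
\end{thm}
\begin{proof}
Let $\delta^2=\min\{1/4,c_2\Lambda/(\alpha n)\}$, for a small absolute constant $c_2$, and put $K=\alpha n\delta^2\le c_2\Lambda$. If $K\le1/4800$, then $k_0\ge n$ and Lemma \ref{lem:test} applies. Otherwise $\Lambda\ge1/(4800c_2)$, so we may take $\Lambda$ to exceed any given absolute constant.

The set $\{1,1+2\delta,1+4\delta,\ldots\}\cap[1,D-2]$ has at least $D/(4\delta)$ elements, and each query is informative for at most two of them. For some element $h$, the mean of $N_h$ under $\PP_0$ is thus at most $8n\delta/D$. By Markov's inequality,
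\[
\PP_0(N_h>k_0)\le\frac{38400K\delta}D\le\frac{38400K^{3/2}}{\sqrt{\alpha nD}}\le e^{-\Lambda/4}.
\]
The transcript laws satisfy $\mathrm{KL}(\PP_{h,+}\|\PP_0)\le24K$. Applying data processing to the event $\{N_h>k_0\}$ gives
\[
\PP_{h,+}(N_h>k_0)\le\frac{24K+\log2}{\Lambda/4}\le\frac34,
\]
for $c_2$ small enough. Lemma \ref{lem:test} completes the proof.
\end{proof}

On $\mathcal{Q}_D$ we may take $t^1=\Delta=D$ in \eqref{eq:budget}. Annealed CV@R-SGD is then within a factor $O(\log\Lambda)$ of every gradient method, simultaneously in $n$, $\alpha$ and $D$.

\section{Conclusion}

On strongly convex problems, CV@R-SGD with stable constant stepsizes has worst-case rate exactly $n^{-2/3}$, so it is polynomially slower than risk-neutral SGD. Annealing the threshold stepsize alone restores noisy linear convergence, globally and without smoothing, under the set-restricted P\L{} inequality. One logarithmic factor remains, and no gradient method avoids it.

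We have not closed the $\log\log$ gap between Theorems \ref{thm:main} and \ref{thm:oracle}. Our upper bounds also assume bounded gradients and concern random or averaged iterates. Last-iterate guarantees, and risk measures that require several thresholds, remain open.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item D. Davis and D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29.
\item D. Davis, D. Drusvyatskiy and V. Charisopoulos (2019). Stochastic algorithms with geometric step decay converge linearly on sharp functions. arXiv:1907.09547.
\item D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth (2019). The complexity of making the gradient small in stochastic convex optimization. \emph{COLT}.
\item J.-L. Goffin (1977). On convergence rates of subgradient optimization methods. \emph{Mathematical Programming}, 13.
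\item B. Hajek (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14.
\item D. S. Kalogerias (2020). Noisy linear convergence of stochastic gradient descent for CV@R statistical learning under Polyak-\L ojasiewicz conditions. arXiv:2012.07785.
\item R. M. Karp and R. Kleinberg (2007). Noisy binary search and its applications. \emph{SODA}.
\item D. Levy, Y. Carmon, J. C. Duchi and A. Sidford (2020). Large-scale methods for distributionally robust optimization. \emph{NeurIPS}. arXiv:2010.05893.
\item S. Y. Meng and R. M. Gower (2023). A model-based method for minimizing CVaR and beyond. \emph{ICML}. arXiv:2305.17498.
\item Y.-M. Pun, F. Farokhi and I. Shames (2023). Distributionally time-varying online stochastic optimization under Polyak-\L ojasiewicz condition with application in conditional value-at-risk statistical learning. arXiv:2309.09411.
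\item A. Rakhlin, O. Shamir and K. Sridharan (2012). Making gradient descent optimal for strongly convex stochastic optimization. \emph{ICML}.
\item R. T. Rockafellar and S. Uryasev (2000). Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2.
\item A. Shapiro, D. Dentcheva and A. Ruszczy\'nski (2014). \emph{Lectures on Stochastic Programming}, second edition. SIAM.
\item M. Sion (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8.
\item T. Soma and Y. Yoshida (2020). Statistical learning with conditional value at risk. arXiv:2002.05826.
\item R. C. Williamson and A. K. Menon (2019). Fairness risk measures. \emph{ICML}.
\end{list}
\end{document}
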